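# The Dimension Threshold for Consistency of Penalized Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized convex regression estimator minimizes the sum of squared errors plus a multiple of the sum of squared norms of the subgradients. Lim (2021) established its consistency in a fixed dimension $d$. We determine how fast $d$ may grow with the sample size $n$. The design is uniform on $(0,1)^d$, and the errors are iid, centered, independent of the design, and of finite positive variance. The regression function is a fixed nonconstant convex function of finitely many coordinates with a square-integrable gradient. We prove that the mean squared error at the design points can be made to vanish if and only if $dn^{-4/d}\to0$, even when an oracle chooses the smoothing constant. If also $\log n=o(d^2)$ and the errors have three moments, the smallest attainable error is asymptotic to $c_*(\mathbb E|\varepsilon_1|)^2dn^{-4/d}$. The constant $c_*\in(0.44,0.52)$ is given by a one-dimensional variational problem, and the unpenalized estimator already attains it. For the subgradients, $dn^{-4/d}\to0$ gives mean-square consistency under suitable tuning, and this condition cannot be weakened to boundedness.

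**Keywords:** penalized convex regression, growing dimension, lower bound, exact asymptotic error

## 1. Introduction

Suppose that a convex function $f_*:(0,1)^d\to\mathbb R$ is to be recovered from the observations

$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n.$$

For a smoothing constant $\lambda\ge0$, penalized convex regression obtains fitted values $\hat f_i\in\mathbb R$ and subgradients $\hat\xi_i\in\mathbb R^d$ from the quadratic program

$$\begin{aligned}\text{Minimize}\quad&\frac1n\sum_{i=1}^n(Y_i-f_i)^2+\frac\lambda n\sum_{i=1}^n|\xi_i|^2\\ \text{Subject to}\quad&f_j\ge f_i+\xi_i^T(X_j-X_i),\quad1\le i,j\le n;\end{aligned}\tag{1}$$

see Chen et al. (2020). The case $\lambda=0$ is ordinary convex regression, whose consistency is due to Seijo and Sen (2011) and Lim and Glynn (2012).

Lim (2021) established consistency of the solution to (1) for fixed $d$. The requirement on the smoothing constant is $\lambda_n\to0$, and the requirement on $f_*$ is a square-integrable subgradient. Neither involves $d$. Moreover, under the uniform design, a bound on $\int|\nabla f_*|^2$ permits consistent estimation by orthogonal series whenever $\log d=o(\log n)$; see Section 5. Since (1) penalizes the empirical version of this very integral, one might expect it to tolerate a similar growth of $d$.

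The sharpest existing risk bounds for convex least squares treat $d$ as fixed. For $d\ge5$ and a grid design, Kur et al. (2024) found the rate $n^{-4/d}$ at affine functions, up to logarithms and unspecified factors depending on $d$. Han and Wellner (2016) gave a corresponding upper bound for bounded fits under a random design. Wang (2026) determined the worst-case rates of bounded and Lipschitz fits without logarithmic gaps, and Cheng and Zhang (2026) studied bounded fits at strongly convex functions. Liao et al. (2024) and Lim (2025) showed that controlling the largest subgradient removes overfitting at the boundary, again for fixed $d$. Xu et al. (2016) allowed a growing dimension, but for a variable screening procedure based on additive fits. These results do not say for which pairs $(n,d)$ the solution to (1) is consistent.

We answer this question for the uniform design and a fixed nonconstant $f_*$ to which irrelevant covariates are added. The answer depends on

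$$r_n=\sqrt d\,n^{-2/d}.$$

Theorem 1 shows that the fitted values can be made consistent in mean square exactly when $r_n\to0$. Thus the critical sample size is $d^{d/4}$, up to factors exponential in $d$, and the critical dimension is asymptotic to $4\log n/\log\log n$. The failure is not explained by the design points being in convex position, since exponentially many points already span most of the cube (Dyer et al. (1992)). Theorem 2 gives the exact asymptotic error when $r_n\to0$, $\log n=o(d^2)$, and the errors have three moments. In that range no smoothing constant improves even the leading constant of ordinary convex regression. Theorem 3 treats the subgradients.

Several ingredients have precedents. Fitting noise by perturbing a quadratic appears in Kur et al. (2024), and Wang (2026) tests the projection inequality against such perturbations. Cheng and Zhang (2026) raise tangent planes at isolated observations and use a dual representation of the noise. Our upper bound uses martingale kernels in the spirit of Strassen (1965), local linear weights as in Stone (1977), and the truncation of a likelihood ratio familiar from random coding. Lemma 2 is an empirical form of the elementary half of barycentric transport duality (Gozlan et al. (2017)). The new steps are to make the upper and lower bounds agree as $d$ grows, and to control all $\lambda$ at once.

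Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. Section 5 gives an example, and Section 6 concludes.

## 2. Notation and Definitions

The coordinates of $x\in\mathbb R^d$ are $x^{(1)},\dots,x^{(d)}$, and $|x|$ is its Euclidean norm. For arrays $u=(u_i)$ and $v=(v_i)$ of $n$ scalars or vectors, let

$$\langle u,v\rangle=\frac1n\sum_{i=1}^nu_i^Tv_i,\qquad\|u\|=\langle u,u\rangle^{1/2}.$$

In these expressions, a function stands for its values at the observations, and products of arrays are taken entrywise. We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $t^\pm=\max(\pm t,0)$.

Let $\mathcal K$ be the convex cone of pairs $(f,\xi)$ that are feasible in (1), and let $(\hat f,\hat\xi)$ be the solution. When $\lambda=0$, $\hat\xi$ need not be unique, and any choice is allowed. We set

$$\mathcal E_\lambda=\|\hat f-f_*\|,\qquad\mathcal G_\lambda=\|\hat\xi-\nabla f_*\|.$$

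Their squares are the two error criteria used in Section 5 of Lim (2021). We use them in place of the supremum over $[\delta,1-\delta]^d$, because the volume of that set vanishes as $d$ grows.

Limits are taken along an arbitrary sequence of pairs $(n,d)$ with $n\to\infty$. We abbreviate $r_n$ to $r$, and "with high probability" means with probability tending to one. Constants $c,C>0$ do not depend on $n$, $d$, or $\lambda$.

## 3. Main Results

We first define the constant in the asymptotic error. Let $\Phi$ be the set of $\varphi\in C^2[0,1]$ with $\varphi''>0$, $\int\varphi=0$, and $\int\varphi^2\le1$. Let $\mathcal S$ be the set of $s\in C^\infty[0,1]$ with $s(0)=s(1)=0$ and $s(x)\ge cx(1-x)$ for some $c>0$. Put

$$\kappa=\sup_{\varphi\in\Phi}\exp\Big(\int_0^1\log\varphi''\Big).$$

**Proposition 1** *We have*

$$\kappa=\inf_{s\in\mathcal S}\|(s^2)''\|_2\exp\Big(-\int_0^1\log s^2\Big),\tag{2}$$

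*and $3e^4/\sqrt{\pi^2+3}\le\kappa\le2e^4/\sqrt5$.*

*Proof.* Let $\varphi\in\Phi$ and $s\in\mathcal S$. Both $s^2$ and its derivative vanish at the endpoints. Jensen's inequality and integration by parts give

$$\exp\Big(\int\log\varphi''+\int\log s^2\Big)\le\int\varphi''s^2=\int\varphi\,(s^2)''\le\|(s^2)''\|_2.$$

Hence $\kappa$ is at most the infimum in (2).

For the converse, minimize $\frac12\|v''\|_2^2-\int\log v$ over nonnegative $v$ in the Sobolev space $H_0^2(0,1)$. This functional is finite at $x^2(1-x)^2$. It is coercive because $\sup|v|\le\|v''\|_2$, and weakly lower semicontinuous by Fatou's lemma. So there is a minimizer $v$, and $\log v$ is integrable. Comparison with multiples of $v$ gives $\|v''\|_2=1$. Comparison with $v+tw$ as $t\downarrow0$ gives

$$\int v''w''\ge\int w/v\qquad\text{for all nonnegative }w\in C_c^\infty(0,1).$$

For $0<t<1$, let $m_t$ be a smooth probability density with compact support in $(0,t)$, and set $\varphi_t(x)=\int v''((1-t)x+y)m_t(y)\,dy$. Then $\varphi_t$ is smooth on $[0,1]$, $\int\varphi_t^2\le1/(1-t)$, and

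$$\varphi_t''(x)\ge(1-t)^2\int\frac{m_t(y)}{v((1-t)x+y)}\,dy>0.$$

By Jensen's inequality, $\liminf_{t\downarrow0}\int\log\varphi_t''\ge-\int\log v$. Centering $\sqrt{1-t}\,\varphi_t$ produces an element of $\Phi$, so $\kappa\ge\exp(-\int\log v)$.

Next, $v$ is an $H^2$ limit of nonnegative $w\in C_c^\infty(0,1)$: extend it by zero, contract its support toward $1/2$, and mollify. For $\delta>0$, the function $s=(w+\delta x^2(1-x)^2)^{1/2}$ belongs to $\mathcal S$. Letting $w\to v$ and then $\delta\downarrow0$ shows that the infimum in (2) is at most $\exp(-\int\log v)$. This proves (2).

The choice $s=x(1-x)$ gives the upper bound on $\kappa$. For the lower bound, apply the same smoothing to $(2x-1)\log(x/(1-x))$. This function has second derivative $x^{-2}(1-x)^{-2}$ and variance $(\pi^2+3)/9$ under the uniform distribution. □

We use the following assumptions.

**A1.** $X_1,\dots,X_n$ are iid and uniform on $(0,1)^d$.

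**A2.** The $\varepsilon_i$'s are iid and independent of the $X_i$'s. Their distribution is fixed, with mean zero and variance $\sigma^2\in(0,\infty)$.

**A3.** $f_*(x)=F(x^{(1)},\dots,x^{(p)})$, where $p\le d$ is fixed and $F:(0,1)^p\to\mathbb R$ is a fixed nonconstant convex function with $\int|\nabla F|^2<\infty$.

**A4.** $r_n\to0$, $\log n=o(d^2)$, and $\mathbb E|\varepsilon_1|^3<\infty$.

The gradient in A3 exists almost everywhere by convexity, and $F\in L^2$ by the Poincaré inequality.

**Theorem 1** *Assume A1 and A2.*

*(a) If $r_n\to0$ and $\lambda_n\to0$, then $\mathbb E\,\mathcal E_{\lambda_n}^2\to0$ uniformly over all convex $f_*$ with $\int|\nabla f_*|^2\le L^2$, for every fixed $L$.*

*(b) If A3 holds and $d\to\infty$, there is $c>0$, depending only on $F$ and the error distribution, such that*

$$\mathbb P\Big(\inf_{\lambda\ge0}\mathcal E_\lambda^2\ge c\min\{1,dn^{-4/d}\}\Big)\to1.$$

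*Consequently, under A1–A3, some choice of $\lambda$, possibly depending on the data and on $f_*$, gives $\mathcal E_\lambda\to0$ in probability if and only if $dn^{-4/d}\to0$.*

**Theorem 2** *Assume A1–A4, and let $c_*=(\kappa/(8\pi e))^2\in(0.44,0.52)$. Then*

$$\frac{\inf_{\lambda\ge0}\mathcal E_\lambda^2}{dn^{-4/d}}\to c_*(\mathbb E|\varepsilon_1|)^2$$

*in probability. The same limit holds with $\mathcal E_{\lambda_n}^2$ in the numerator whenever $\lambda_n=o(r_n^2)$, and in particular when $\lambda_n=0$.*

**Theorem 3** *Assume A1–A3.*

*(a) If $r_n\to0$, there is a positive sequence $\omega_n\to0$ such that $\mathcal G_{\lambda_n}\to0$ in probability whenever $\lambda_n\to0$ and $\lambda_n/\omega_n\to\infty$. Under A4, one can take $\omega_n=r_n^2$.*

*(b) If $r_n$ is bounded away from zero and infinity, then $\mathbb P(\inf_{\lambda\ge0}\mathcal G_\lambda\ge c)\to1$ for some $c>0$.*

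## 4. Proofs of the Main Results

A1 and A2 are in force throughout. We write

$$\mu=\mathbb E\varepsilon_1^+=\mathbb E\varepsilon_1^-=\tfrac12\mathbb E|\varepsilon_1|,\qquad\tau=\frac{\mu\kappa}{4\pi e},\qquad\Delta=\hat f-f_*.$$

The limit in Theorem 2 is $\tau^2$.

### 4.1 Optimality Conditions

Because $\mathcal K$ is a convex cone,

$$\langle\varepsilon-\Delta,g\rangle\le\lambda\langle\hat\xi,\zeta\rangle\qquad\text{for all }(g,\zeta)\in\mathcal K,\tag{3}$$

with equality at $(\hat f,\hat\xi)$. The equality implies

$$\lambda\|\hat\xi\|^2\le|\langle\varepsilon,f_*\rangle|+(\|\varepsilon\|+\|f_*\|)\mathcal E_\lambda.\tag{4}$$

Subtracting the equality from (3) at $(f_*,\nabla f_*)$ gives

$$\mathcal E_\lambda^2+\lambda\mathcal G_\lambda^2\le\langle\varepsilon,\Delta\rangle+\lambda\langle\nabla f_*,\nabla f_*-\hat\xi\rangle,\tag{5}$$

and hence

$$\mathcal E_\lambda^2\le\langle\varepsilon,\Delta\rangle+\lambda\|\nabla f_*\|^2/4.\tag{6}$$

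### 4.2 How Much Noise a Convex Function Can Fit

For $u\in\mathbb R^n$, let

$$W(u)=\sup\{\langle u,f\rangle:(f,\xi)\in\mathcal K,\ \|f\|\le1\}.$$

Given the design, $W$ is sublinear, and $0\le W(u)\le\|u\|$.

**Lemma 1** *(a) If $r\to0$, then $\mathbb EW(\varepsilon)^2\to0$. (b) Under A4, $\mathbb EW(\varepsilon)^2\le(\tau^2+o(1))r^2$.*

*Proof.* We express most design points as convex combinations of nearby points with negative errors. Convexity then allows the positive errors to be cancelled against the negative ones. There are six steps.

**Step 1: The kernel.** Fix $s\in\mathcal S$. Fix also a random variable $Z$ with a bounded even density $q$, variance one, and $|Z|\le z_0$. Let $h>0$ satisfy $\alpha:=\sqrt d\,h^2\to0$. Let $k(x,\cdot)$ be the density of the vector with coordinates

$$x^{(l)}+hs(x^{(l)})Z_l,\qquad1\le l\le d,$$

where the $Z_l$'s are independent copies of $Z$.

For small $|t|$, the map $x\mapsto x+ts(x)$ is a diffeomorphism of $[0,1]$. The derivative of its inverse is $1-ts'+\frac12t^2(s^2)''+O(|t|^3)$, uniformly on $[0,1]$. Averaging over $t=hZ$, we find

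$$\rho(y):=\int k(x,y)\,dx=\prod_{l=1}^d\rho_1(y^{(l)}),\qquad\rho_1=1+\tfrac12h^2(s^2)''+O(h^3).$$

Since $\int\rho_1=1$, it follows that

$$\int\rho^4\le C,\qquad\|\rho-1\|_2\sim\frac\alpha2\|(s^2)''\|_2,\qquad\int(\rho-1)^4\le C\alpha^4.\tag{7}$$

The first two statements follow from the product form. For the third, telescope $\rho-1$ into $d$ martingale differences, each of $L^4$ norm $O(h^2)$, and apply Burkholder's inequality.

Fix $\theta\in(0,1/2]$, and define

$$b=\Big(\mathbb E[q(Z)^\theta]\int_0^1s^{-\theta}\Big)^{1/\theta},\qquad N=\big((n-1)(h/b)^d\big)^{1/2},\qquad\eta=dN^{-\theta/2}.$$

Suppose that $\eta\le1$, so that $N\ge1$. We have $\iint k^{1+\theta}=(b/h)^{\theta d}$. Markov's inequality therefore gives

$$\iint k\,\mathbf 1\{k>(n-1)/N\}\le N^{-\theta}.\tag{8}$$

Set $k_{ij}=k(X_i,X_j)/(n-1)$ if $i\ne j$ and this number is at most $1/N$. Set $k_{ij}=0$ otherwise.

**Step 2: Convex combinations.** Let $U_{ij}\in\mathbb R^{d+1}$ have first entry $1$ and remaining entries $(X_j^{(l)}-X_i^{(l)})/(hs(X_i^{(l)}))$. Then $|U_{ij}|^2\le2z_0^2d$ whenever $k_{ij}>0$. Put

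$$M_i=\sum_j\frac{\varepsilon_j^-}{\mu}k_{ij}U_{ij}U_{ij}^T.$$

Given $X_i$, the summands are independent. Without the truncation of $k$, the conditional mean of $M_i$ would be the identity matrix $I$. We bound the bias by (8), and the variance by using $k_{ij}\le1/N$. In the Frobenius norm, this gives

$$\mathbb E|M_i-I|_F\le Cd(N^{-\theta}+N^{-1/2})\le C\eta^2/d.$$

Call $i$ *good* if $|M_i-I|_F\le\eta/(4z_0\sqrt d)$, and *bad* otherwise. Then $\mathbb P(i\text{ is bad})\le C\eta$. This event is determined by the design and the errors other than $\varepsilon_i$.

For good $i$, set $c_{ij}=U_{ij}^TM_i^{-1}(1,0,\dots,0)^T$. Then $|c_{ij}-1|\le\eta$ whenever $k_{ij}>0$. The weights $w_{ij}=\varepsilon_j^-k_{ij}c_{ij}/\mu$ are therefore nonnegative, and $\sum_jw_{ij}U_{ij}=(1,0,\dots,0)^T$. In other words, they sum to one and have barycenter $X_i$. Hence $f_i\le\sum_jw_{ij}f_j$ for every $(f,\xi)\in\mathcal K$.

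Multiply this inequality by $\varepsilon_i^+$ and sum over good $i$. With $R_j=\sum_{i\text{ good}}\varepsilon_i^+k_{ij}c_{ij}/\mu$, we obtain

$$\langle\varepsilon,f\rangle\le\langle\varepsilon^+\mathbf 1_{\rm bad}+\varepsilon^-(R-1),f\rangle.$$

Consequently,

$$W(\varepsilon)\le W(\varepsilon^-(\rho-1))+\|\varepsilon^+\mathbf 1_{\rm bad}\|+\|\varepsilon^-(R-\rho)\|.\tag{9}$$

**Step 3: The remainders.** By independence, $\mathbb E\|\varepsilon^+\mathbf 1_{\rm bad}\|^2\le C\eta$.

Let $S_j=\sum_i\varepsilon_i^+k_{ij}/\mu$, and let $S_j'$ be the same sum over bad $i$. The difference $\rho(X_j)-\mathbb E[S_j\mid X_j]$ lies in $[0,\rho(X_j)]$, and its mean is at most $N^{-\theta}$ by (8). For any random variable $V$ with $0\le V\le\rho(X_j)$, the Cauchy–Schwarz inequality and (7) give

$$\mathbb EV^2\le(\mathbb EV)^{1/2}\big(\mathbb E\rho(X_j)^3\big)^{1/2}\le C(\mathbb EV)^{1/2}.\tag{10}$$

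Also $\mathbb E\operatorname{Var}(S_j\mid X_j)\le C/N$. Thus $\mathbb E(S_j-\rho(X_j))^2\le C\eta$ and $\mathbb ES_j^2\le C$.

Since $\mathbb E(\sum_jk_{1j})^2\le2$, exchangeability gives

$$\mathbb ES_j'=\mathbb E\Big[\mathbf 1\{1\text{ is bad}\}\sum_lk_{1l}\Big]\le C\eta^{1/2}.$$

By (10), $\tilde S_j=\min\{S_j',\rho(X_j)\}$ satisfies $\mathbb E\tilde S_j^2\le C\eta^{1/4}$. Because $|R_j-S_j|\le\eta S_j+S_j'$ and $S_j'\le S_j$,

$$|R_j-\rho(X_j)|\le\eta S_j+2|S_j-\rho(X_j)|+\tilde S_j.$$

The first two terms on the right are independent of $\varepsilon_j$. For the third, fix $T\ge1$ and use $\tilde S_j\le\rho(X_j)$ on the event $|\varepsilon_j|>T$. We conclude that

$$\mathbb E\|\varepsilon^+\mathbf 1_{\rm bad}\|^2+\mathbb E\|\varepsilon^-(R-\rho)\|^2\le CT^2\eta^{1/4}+C\,\mathbb E[\varepsilon_1^2;|\varepsilon_1|>T].\tag{11}$$

**Step 4: Proof of (a).** Fix any $s$, $Z$, and $\theta$ as in Step 1, and take $h=r^{-1/4}n^{-1/d}$. Then $\alpha^2=r\to0$ and $N^2\ge\frac12(r^{-1/4}/b)^d$. Hence $\eta\to0$, whether or not $d$ is bounded. By (7), $\mathbb EW(\varepsilon^-(\rho-1))^2\le C\alpha^2$. Part (a) follows from (9) and (11) by letting $n\to\infty$ and then $T\to\infty$.

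**Step 5: The leading term.** Suppose that $r\to0$, and put $u=(\varepsilon^--\mu)(\rho-1)$. We claim that $\mathbb EW(u)^2=o(\alpha^2)$.

Let $\tilde\varepsilon$ be an independent copy of $\varepsilon$, let $\chi$ be an independent array of iid symmetric signs, and set $v=(\varepsilon^--\tilde\varepsilon^-)(\rho-1)$. Symmetrization given the design yields $\mathbb EW(u)^2\le\mathbb EW(\chi v)^2$. The function $a\mapsto\mathbb E_\chi W(\chi a)^2$ is convex, so its maximum over $[-T\alpha,T\alpha]^n$ occurs at a vertex. Truncating $v$ at $T\alpha$ therefore gives

$$\mathbb EW(u)^2\le2T^2\alpha^2\,\mathbb EW(\chi)^2+2\,\mathbb E[v_1^2;|v_1|>T\alpha].$$

Part (a), applied to the signs, gives $\mathbb EW(\chi)^2\to0$. By (7), $v_1^2/\alpha^2$ is the product of a fixed integrable variable and an independent variable bounded in $L^2$. It is thus uniformly integrable, and the claim follows.

Since $W(\varepsilon^-(\rho-1))\le\mu\|\rho-1\|+W(u)$, we obtain

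$$\big(\mathbb EW(\varepsilon^-(\rho-1))^2\big)^{1/2}\le\Big(\frac\mu2\|(s^2)''\|_2+o(1)\Big)\alpha.\tag{12}$$

**Step 6: Proof of (b).** Under A4, $d\to\infty$ and $r^2\ge n^{-4/d}=e^{-o(d)}$. Fix $\delta>0$ and take $h=(1+\delta)bn^{-1/d}$. Then $\alpha=(1+\delta)^2b^2r$, and $\eta\le e^{-cd}$ eventually. With $T=\eta^{-1/12}$, the right side of (11) is $O(\eta^{1/12})=o(r^2)$. By (9) and (12),

$$\limsup\frac{(\mathbb EW(\varepsilon)^2)^{1/2}}r\le\frac\mu2(1+\delta)^2b^2\|(s^2)''\|_2.$$

Let $\delta\downarrow0$ and $\theta\downarrow0$, so that $\log b\to\mathbb E\log q(Z)-\int\log s$. Next, take $Z$ to be a standard normal variable conditioned on a long symmetric interval and rescaled to variance one. As the interval grows, $\mathbb E\log q(Z)\to-\frac12\log(2\pi e)$. The bound becomes

$$\frac\mu{4\pi e}\|(s^2)''\|_2\exp\Big(-\int\log s^2\Big).$$

By Proposition 1, its infimum over $s$ is $\tau$. □

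### 4.3 A Discrete Integration by Parts

To handle large $\lambda$, we must show that fitting the signal requires subgradients of a certain size. Assume A3. Write $x=(x',x'')$ and $\xi_i=(\xi_i',\xi_i'')$ for the split into the first $p$ and the last $d-p$ coordinates. Set $V_i=(X_i',\varepsilon_i)$.

**Lemma 2** *Fix a function $J\ge0$ with $\mathbb EJ(V_1,V_2)^2<\infty$. For $v=(x',t)$, define*

$$J_{\rm out}(v)=\mathbb EJ(v,V_1),\qquad J_{\rm in}(v)=\mathbb EJ(V_1,v),\qquad J_{\rm dr}(v)=\mathbb E[J(v,V_1)(x'-X_1')].$$

*Then, with an $o_P(1)$ term that does not depend on $(f,\xi)$, every $(f,\xi)\in\mathcal K$ satisfies*

$$\langle J_{\rm out}-J_{\rm in},f\rangle\le\langle J_{\rm dr},\xi'\rangle+72r\|J_{\rm out}\|\,\|\xi''\|+o_P(1)\big(\|f\|+(1+r)\|\xi\|\big).\tag{13}$$

*Proof.* We first construct a symmetric kernel $k_1\ge0$ on $[0,1]^2$ with

$$\int k_1(x,y)\,dy=1,\qquad\Big|\int yk_1(x,y)\,dy-x\Big|\le72n^{-2/d}.$$

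If $n^{1/d}<4$, take $k_1=1$.

Otherwise, let $m=\lfloor n^{1/d}/2\rfloor-1\ge n^{1/d}/6$. Let $B_0,\dots,B_m$ be the piecewise linear hat functions with knots $t_j=(1-\cos(\pi j/m))/2$, and set

$$k_1(x,y)=\sum_{j=0}^m\frac{B_j(x)B_j(y)}{\int B_j}.$$

We have $\sum B_j=1$ and $\sum t_jB_j(x)=x$. The density $B_j/\int B_j$ has mean $(t_{j-1}+t_j+t_{j+1})/3$, where $t_{-1}=0$ and $t_{m+1}=1$. This mean is within $2/m^2$ of $t_j$, which gives the two required properties. The kernel defines a contraction of $L^2$ of rank at most $m+1$, so $\iint k_1^2\le n^{1/d}/2$.

Let $k$ be the product of $k_1$ over the last $d-p$ coordinates, and let $\gamma=n^{-1}\iint k^2$. In the first case, $\gamma=1/n$ and $d\le256r^2$. In the second, $\gamma\le n^{-p/d}2^{p-d}$, and $\sup_d dn^{-p/d}2^{-d}\to0$. Thus $\gamma\to0$ and $d\gamma=o(1+r^2)$.

For $i\ne j$, multiply the constraint $f_i-f_j\le\xi_i^T(X_i-X_j)$ by $a_{ij}=J(V_i,V_j)k(X_i'',X_j'')/(n-1)$. Summing gives

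$$\sum_if_i\Big(\sum_{j\ne i}a_{ij}-\sum_{j\ne i}a_{ji}\Big)\le\sum_i\xi_i^T\sum_{j\ne i}a_{ij}(X_i-X_j).$$

Given $(X_i,\varepsilon_i)$, each of the three inner sums has independent terms. Their conditional means are $J_{\rm out}(V_i)$, $J_{\rm in}(V_i)$, and $(J_{\rm dr}(V_i),J_{\rm out}(V_i)z_i)$, where $|z_i|\le72r$. Their mean squared deviations from these conditional means are $O(\gamma)$, $O(\gamma)$, and $O(d\gamma)$. The Cauchy–Schwarz inequality now yields (13). □

**Lemma 3** *Assume A3. Each of the following holds with high probability, simultaneously for all $(f,\xi)\in\mathcal K$.*

*(i) For a constant $c_1>0$, if $\|f-f_*\|\le c_1$, then $\|\xi\|\ge c_1/(1+r)$.*

*(ii) If $r\to0$ and $\eta\in(0,1)$ is fixed, then for a constant $C_\eta$,*

$$\langle\nabla f_*,\nabla f_*-\xi\rangle\le\eta+\tfrac12\|\xi-\nabla f_*\|^2+C_\eta\|f-f_*\|.$$

*(iii) If $r$ is bounded and $\eta>0$ is fixed, then $\langle\varepsilon,f\rangle\le72\sigma r\|\xi''\|+\eta(\|f\|+\|\xi\|)$.*

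*Proof.* We apply Lemma 2 three times, writing the arguments of $J$ as $(x',t)$ and $(y',u)$.

(i) Let $F_0=F-\int F$ and $J=F_0^+(x')F_0^-(y')/\int F_0^+$. Then $J_{\rm out}-J_{\rm in}=F_0$. With high probability, the left side of (13) is at least $\frac12\int F_0^2>0$ whenever $\|f-f_*\|$ is below a small constant. For such $f$, the right side is at most $C(1+r)\|\xi\|+o_P(1)$. This proves (i).

(ii) Put $\delta=\eta/4$, and choose $\psi\in C_c^\infty((0,1)^p;\mathbb R^p)$ with $\|\psi-\nabla F\|_2<\delta$. Let $U$ be uniform on the unit ball of $\mathbb R^p$, and let $h>0$ be small. For $x'$ in the support of $\psi$, let $J$ be $h^{-1}$ times the density of $x'-h\psi(x')+h^2U$ at $y'$. Let $J=0$ for other $x'$.

Then $J$ is bounded and $J_{\rm dr}=\psi$. Since $F$ is locally Lipschitz, dominated convergence gives

$$\int(J_{\rm out}-J_{\rm in})F=\int_{\operatorname{supp}\psi}\frac{F(x')-\mathbb EF(x'-h\psi(x')+h^2U)}h\,dx'\to\int\psi^T\nabla F$$

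as $h\downarrow0$. Fix $h$ so that the error in this limit is less than $\delta$. By (13) and the law of large numbers, with high probability,

$$\langle\psi,\nabla F-\xi'\rangle\le2\delta+\delta\|\xi-\nabla f_*\|+C_\eta\|f-f_*\|.$$

Replacing $\psi$ by $\nabla F$ costs at most another $\delta\|\xi-\nabla f_*\|$. The inequality $2\delta x\le2\delta^2+x^2/2$ completes the proof of (ii).

(iii) Divide $(0,1)^p$ into cubes of side $1/m$. Let $J=m^pt^+u^-/\mu$ when $x'$ and $y'$ lie in the same cube, and $J=0$ otherwise. Then $J_{\rm out}(V_i)=\varepsilon_i^+$, $J_{\rm in}(V_i)=\varepsilon_i^-$, and $|J_{\rm dr}(V_i)|\le\varepsilon_i^+\sqrt p/m$. With high probability, $\|\varepsilon^+\|\le\sigma$. Taking $m$ large and fixed in (13) proves (iii). □

When $r\to0$, (5) and Lemma 3(ii) show that, with high probability,

$$\mathcal E_\lambda^2+\tfrac12\lambda\mathcal G_\lambda^2\le\langle\varepsilon,\Delta\rangle+\lambda(\eta+C_\eta\mathcal E_\lambda)\qquad\text{for all }\lambda\ge0.\tag{14}$$

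### 4.4 A Feasible Direction That Fits the Noise

**Lemma 4** *Suppose that $d\to\infty$. Fix $\varphi\in\Phi$ and $a>0$, and set $Q(x)=d^{-1/2}\sum_l\varphi(x^{(l)})$. Assume either that $4\pi ea<\min\varphi''$, or that $r\to0$ and $4\pi ea<\exp(\int\log\varphi'')$. Then, uniformly in $\lambda\ge0$,*

$$(\mu-o_P(1))\,ar\le(1+ar+o_P(1))\,\mathcal E_\lambda+\lambda\langle\hat\xi,\nabla Q\rangle.\tag{15}$$

*Proof.* Call $i$ *isolated* if

$$Q(X_j)-Q(X_i)-\nabla Q(X_i)^T(X_j-X_i)\ge ar\qquad\text{for all }j\ne i.$$

Let $\beta=n^{2/d}/(2a)$ and

$$I_\beta(x)=\int_0^1\exp\{-\beta[\varphi(y)-\varphi(x)-\varphi'(x)(y-x)]\}\,dy.$$

Since $\beta ar\sqrt d=d/2$, a union bound and the exponential Markov inequality give

$$\mathbb P(1\text{ is not isolated}\mid X_1)\le ne^{d/2}\prod_{l=1}^dI_\beta(X_1^{(l)}).\tag{16}$$

We always have $I_\beta\le(2\pi/(\beta\min\varphi''))^{1/2}$. In the first case, (16) is therefore at most $(4\pi ea/\min\varphi'')^{d/2}$, which tends to zero.

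In the second case, $\beta\to\infty$. The uniform continuity and positivity of $\varphi''$ give $I_\beta(x)\le(1+o(1))(2\pi/(\beta\varphi''(x)))^{1/2}$ uniformly in $x$. So (16) is at most

$$\Big((1+o(1))\,4\pi ea\exp\Big\{-\frac1d\sum_l\log\varphi''(X_1^{(l)})\Big\}\Big)^{d/2}.$$

This tends to zero in probability by the law of large numbers. In both cases, $\mathbb P(1\text{ is isolated})\to1$.

Now set

$$g_i=Q(X_i)+ar\,\mathbf 1\{i\text{ is isolated and }\varepsilon_i>0\},\qquad\zeta_i=\nabla Q(X_i).$$

By the convexity of $Q$ and the definition of isolation, $(g,\zeta)\in\mathcal K$. We have $\mathbb EQ(X_1)^2\le1$ and $\mathbb EQ(X_1)^4\le C$. Hence $\|g\|\le1+ar+o_P(1)$ and $\langle\varepsilon,Q\rangle=O_P(n^{-1/2})$. For $d\ge4$, $n^{-1/2}\le r/\sqrt d$, so $\langle\varepsilon,g\rangle=(\mu+o_P(1))ar$. Substitution into (3) proves (15). □

### 4.5 Proof of Theorem 1

(a) Adding a constant to $f_*$ adds the same constant to $\hat f$, so we may assume $\int f_*=0$. The Poincaré inequality on the cube, whose constant does not depend on $d$, gives $\int f_*^2\le L^2/\pi^2$. By the definition of $W$,

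$$\langle\varepsilon,\Delta\rangle\le W(\varepsilon)(\mathcal E_\lambda+\|f_*\|)+|\langle\varepsilon,f_*\rangle|.\tag{17}$$

Write $w_n^2=\mathbb EW(\varepsilon)^2$. Combining (6) and (17) with $2W\mathcal E_\lambda\le W^2+\mathcal E_\lambda^2$ gives

$$\mathbb E\,\mathcal E_{\lambda_n}^2\le w_n^2+\frac{2L}\pi\Big(w_n+\frac\sigma{\sqrt n}\Big)+\frac{\lambda_nL^2}2.$$

The right side tends to zero by Lemma 1(a).

(b) Apply Lemma 4 with $\varphi(x)=(x-\frac12)^2-\frac1{12}$ and $a=1/(4\pi e)$. Here $|\nabla Q|\le1$. It suffices to consider those $\lambda$ for which $\mathcal E_\lambda\le c_1$. With high probability, Lemma 3(i) and (4) give, for all such $\lambda$,

$$\lambda\langle\hat\xi,\nabla Q\rangle\le\lambda\|\hat\xi\|\le\frac{1+r}{c_1}\lambda\|\hat\xi\|^2\le C(1+r)\big(\mathcal E_\lambda+|\langle\varepsilon,f_*\rangle|\big).$$

Hence (15) implies

$$\frac r{1+r}\le C\big(\mathcal E_\lambda+|\langle\varepsilon,f_*\rangle|\big).$$

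Since $\langle\varepsilon,f_*\rangle=O_P(n^{-1/2})=o_P(\min\{1,r\})$, part (b) follows.

Finally, if $r\not\to0$, then $r$ is bounded away from zero along a subsequence. Along it $d\to\infty$, and (b) rules out consistency for every choice of $\lambda$. □

### 4.6 Proof of Theorem 2

**Step 1: Localization.** We show that there is a random variable $\bar W\ge0$ such that, uniformly in $\lambda$,

$$\langle\varepsilon,\Delta\rangle\le\bar W\mathcal E_\lambda+o_P(r^2),\qquad\mathbb E\bar W^2\le(\tau^2+o(1))r^2.\tag{18}$$

Let $m=\lceil r^{-2}\rceil$. Cut each of the first $p$ coordinates into $m$ equal intervals, which divides the cube into $m^p$ boxes $\Gamma$. On each box, let $\bar f$ equal the average of $f_*$ over that box. The Poincaré inequality gives $\mathbb E\|f_*-\bar f\|^2=O(m^{-2})=O(r^4)$. Thus $\|f_*-\bar f\|=O_P(r^2)$ and $\langle\varepsilon,\bar f-f_*\rangle=o_P(r^2)$.

Let $n_\Gamma$ be the number of observations in $\Gamma$. Let $W_\Gamma$ be $W(\varepsilon)$ computed from these observations alone, with $W_\Gamma=0$ if there are none. Put $\bar W^2=\sum_\Gamma(n_\Gamma/n)W_\Gamma^2$. The restriction of $\hat f-\bar f$ to each box is feasible for the observations in that box. By the Cauchy–Schwarz inequality,

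$$\langle\varepsilon,\hat f-\bar f\rangle\le\bar W\|\hat f-\bar f\|\le\bar W(\mathcal E_\lambda+\|f_*-\bar f\|).$$

It remains to prove the second statement in (18).

By A4, $\log m=o(d)$. Hence $\bar n=nm^{-p}$ satisfies $\bar n^{1/d}\sim n^{1/d}\to\infty$, and $\sqrt d\,k^{-2/d}\sim r$ uniformly over $\bar n/2\le k\le n$. Given the box containing each observation, the design within each box is uniform. Also, $W$ is unchanged by an invertible affine transformation of the design. Since Lemma 1(b) holds along every admissible sequence,

$$\mathbb E[W_\Gamma^2\mid n_\Gamma=k]\le(\tau^2+o(1))r^2$$

uniformly over these $k$.

For smaller $k$, the conditional expectation is at most $\sigma^2$. By Chebyshev's inequality, such boxes contribute at most $\sigma^2\mathbb P(n_\Gamma<\bar n/2)\le4\sigma^2/\bar n$ to $\mathbb E\bar W^2$. This is $o(r^2)$, because $\bar n\ge e^d$ eventually. Thus (18) holds.

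**Step 2: The lower bound for all $\lambda$.** We show that

$$\inf_{\lambda\ge0}\mathcal E_\lambda\ge(\tau-o_P(1))r.\tag{19}$$

Only those $\lambda$ with $\mathcal E_\lambda\le\tau r$ need to be considered, and the following bounds are uniform over them.

With high probability, Lemma 3(i) gives $\|\hat\xi\|\ge c_1/2$, and then (4) gives $\lambda\le Cr$. By (18), $\langle\varepsilon,\Delta\rangle\le O_P(r^2)$. Multiplying (14) by $2\lambda$, we obtain

$$\lambda^2\mathcal G_\lambda^2\le2C^2\eta r^2+o_P(r^2).$$

Here $\eta$ is arbitrary and $C$ does not depend on it. Hence $\lambda\mathcal G_\lambda=o_P(r)$.

Fix $\varphi\in\Phi$ and $0<a<\exp(\int\log\varphi'')/(4\pi e)$. Since $\nabla f_*$ has at most $p$ nonzero coordinates,

$$\lambda\langle\hat\xi,\nabla Q\rangle\le\sup|\varphi'|\,\Big(\lambda\mathcal G_\lambda+\lambda\|\nabla f_*\|\sqrt{p/d}\Big)=o_P(r).$$

Lemma 4 now gives $\mathcal E_\lambda\ge(\mu a-o_P(1))r$. By the definition of $\kappa$, we can make $\mu a$ arbitrarily close to $\tau$. This proves (19).

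**Step 3: Matching the bounds.** If $\lambda_n=o(r^2)$, then (6) and (18) give $\mathcal E_{\lambda_n}\le\bar W+o_P(r)$. Together with (19), this shows that $\bar W/r\ge\tau-o_P(1)$, so $\liminf\mathbb E\bar W/r\ge\tau$. The second statement in (18) then implies $\mathbb E(\bar W/r-\tau)^2\to0$. Therefore

$$(\tau-o_P(1))r\le\inf_{\lambda\ge0}\mathcal E_\lambda\le\mathcal E_{\lambda_n}\le(\tau+o_P(1))r.$$

The numerical bounds on $c_*$ follow from Proposition 1. □

### 4.7 Proof of Theorem 3

(a) Take $\omega_n=w_n+n^{-1/2}$, with $w_n$ as in Section 4.5. Theorem 1(a) gives $\mathcal E_{\lambda_n}=o_P(1)$, and (17) gives $\langle\varepsilon,\Delta\rangle\le O_P(\omega_n)$. Dividing (14) by $\lambda_n$ yields $\mathcal G_{\lambda_n}^2\le2\eta+o_P(1)$ for every $\eta\in(0,1)$.

Under A4, (18) gives $\langle\varepsilon,\Delta\rangle-\mathcal E_{\lambda_n}^2\le\bar W^2/4+o_P(r^2)=O_P(r^2)$. The same argument then applies with $\omega_n=r^2$.

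(b) The assumption on $r$ forces $d\to\infty$. By Theorem 1(b), with high probability, $\mathcal E_\lambda^2\ge c_2>0$ for all $\lambda$.

Let $L=\|\nabla F\|_2>0$, and consider any $\lambda$ with $\mathcal G_\lambda\le L/2$. With high probability, all such $\lambda$ satisfy $L/4\le\|\hat\xi\|\le2L$. The equality case of (3) reads $\|\hat f\|^2+\lambda\|\hat\xi\|^2=\langle Y,\hat f\rangle$. It follows that $\|\hat f\|\le\|Y\|\le C$ and $\lambda\le C$.

Since $\|\hat\xi''\|\le\mathcal G_\lambda$, (5) and Lemma 3(iii) give

$$c_2\le\langle\varepsilon,\hat f\rangle-\langle\varepsilon,f_*\rangle+\lambda\|\nabla f_*\|\mathcal G_\lambda\le C\mathcal G_\lambda+C\eta+o_P(1),$$

where $C$ does not depend on $\eta$. Taking $\eta$ small bounds $\mathcal G_\lambda$ away from zero. □

## 5. An Example

The first experiment of Lim (2021) uses

$$F(z_1,z_2,z_3)=z_1^2+0.5z_2^2+0.2z_3^2,$$

a uniform design, normal errors, and $\lambda_n=1/n$ or $1/(2n)$. Append $d-3$ independent uniform covariates that do not affect the response, with $d\sim t\log n/\log\log n$ for a fixed $t>0$.

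If $t<4$, then A4 holds and $1/n=o(r_n^2)$. For both choices of $\lambda_n$, Theorem 2 gives

$$\mathcal E_{\lambda_n}^2=(1+o_P(1))\,\frac{2c_*}\pi\,\sigma^2dn^{-4/d},$$

and no other choice has a smaller leading term. If $t>4$, then $r_n\to\infty$. By Theorem 1, with high probability the error is bounded away from zero for all $\lambda$ simultaneously.

This failure belongs to the estimator, as the following standard calculation shows. Fit by linear least squares on the functions $\prod_l\cos(\pi m_lx^{(l)})$, where the $m_l$'s are nonnegative integers with $\sum_lm_l^2\le k$. There are at most $(d+1)^k$ of them. If $\int|\nabla f_*|^2\le L^2$, Bessel's inequality for the partial derivatives bounds the squared approximation error by $L^2/(\pi^2(k+1))$. The expected mean squared error at the design points is thus at most

$$\frac{L^2}{\pi^2(k+1)}+\frac{\sigma^2(d+1)^k}n.$$

For slowly increasing $k$, this tends to zero whenever $\log d=o(\log n)$. The method uses neither convexity nor knowledge of the relevant coordinates.

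## 6. Conclusions

Under A1–A3, the fitted values of penalized convex regression can be made consistent exactly when $dn^{-4/d}\to0$. The penalty does not move this threshold, and under A4 it does not reduce the leading constant of the error either.

Three questions remain. Theorem 3 does not settle the behavior of the subgradients when $dn^{-4/d}\to\infty$. Theorem 2 does not give the exact error when $\log n$ is of order $d^2$ or larger. Finally, our results concern mean squared error at the design points, and the threshold for uniform convergence on $[\delta,1-\delta]^d$ may be different.
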